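# Gain Tuning in Model Reference Adaptive Systems and a Limit on the Speed of Parameter Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive systems converge slowly from large initial parameter errors, even under persistent excitation. We ask whether this can be tuned away. We consider single-input plants of order $n\ge2$ with measured state, started on the reference trajectory with a parameter error of size at most $\rho$. The designer knows $\rho$ and chooses a constant adaptation gain matrix $\Gamma$, together with a gain $\ell\ge0$ that feeds the tracking error into the reference model along the input direction. If the reference trajectory stays away from the line spanned by the input vector, then the error decreases at a mean speed of at most a constant times $1+\ell$, and the constant does not depend on $\Gamma$. Under a crossing condition on the reference trajectory, an explicit ill-conditioned gain attains this speed. Both conditions hold for an open dense set of zero-mean periodic references when $n\ge3$. For these references, the optimally tuned half-life $T$ of the Lyapunov function satisfies $1+T\asymp 1+\rho/(1+\ell)$. A half-life bounded independently of $\rho$ is then possible with a closed-loop reference model and impossible with an open-loop one.

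## 1. Introduction

Persistent excitation (PE) of the regressor makes the error equations of adaptive control exponentially stable [2, 3]. Boyd and Sastry [4] moved the excitation condition to the reference input. Jenkins, Annaswamy, Lavretsky and Gibson [1] showed what is lost in this step: the adaptive system is uniformly asymptotically stable in the large, but need not be exponentially stable in the large. For a scalar plant they exhibit an unbounded region on which the velocity of the error $z$ is bounded by a constant $d_z$. In that region, reducing the error by a fixed factor takes a time of order at least $\|z(t_0)\|/d_z$.

The constant $d_z$ grows without bound with the adaptation gain. A designer who knows a bound $\rho$ on the parameter error may therefore hope to tune the slow convergence away, and for the scalar plant this works (Section 5). Explicit convergence estimates and strict Lyapunov functions [5, 6, 7] guarantee a rate for a given tuning, but they do not say what the best tuning achieves. It is also known that a large gain can slow down the gradient algorithm [8], and Chitour, Mason and Prandi [9] found the order of its worst rate over a class of exogenous PE regressors. In their problem the regressor is chosen against the algorithm. Here the reference is fixed, the regressor is the plant state, and the gain matrix is chosen last.

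A second design parameter appears when the open-loop reference model (ORM) is replaced by a closed-loop reference model (CRM) with feedback gain $\ell$ [10]. The known benefits of a CRM are smaller tracking errors and smoother transients, and in the simulations of [1] increasing the feedback at a fixed adaptation gain slowed convergence down. We find that once the adaptation gain is optimized, $\ell$ determines the attainable speed.

Let $T(\rho;\Gamma,\ell)$ be the worst-case half-life of the Lyapunov function, for starts on the reference trajectory with parameter error at most $\rho$. For $n\ge2$, and under the conditions defined in Section 2, we prove the following.

| Tuning | Reference trajectory | Result |
|---|---|---|
| any $\Gamma$, any $\ell$ | separated from the input line | $1+T\gtrsim\rho/(1+\ell)$ |
| any $\Gamma$, $\ell=0$ | nonvanishing | $1+T\gtrsim\rho^{2/5}$ |
| $\Gamma=\gamma I$, any $\ell$ | nonvanishing, with Lipschitz input | $1+T\gtrsim\rho$ |
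| an explicit $\Gamma$, any $\ell$ | persistently crossing | $T\lesssim1+\rho/(1+\ell)$ |

The first and last rows match. To our knowledge, no lower bound valid for all constant gain matrices was previously known. The cause differs from the loss of excitation found in [1], since the first bound persists at gains so high that the plant state is uniformly close to the reference trajectory.

Section 2 contains the definitions and Section 3 the lower bounds. Section 4 constructs the fast tuning, Section 5 gives examples and proves genericity, and Section 6 concludes.

## 2. Definitions

Let $A\in\mathbb R^{n\times n}$ be Hurwitz and $B\in\mathbb R^n$, with $(A,B)$ controllable. We take $n\ge2$ unless stated otherwise. Fix $Q\succ0$, let $A^{\mathsf T}P+PA=-Q$, and put $C=PB$ and $\beta=C^{\mathsf T}B>0$. Let $r$ be bounded and piecewise continuous on $[0,\infty)$. The *reference trajectory* $x_o$ is a fixed solution of $\dot x_o=Ax_o+Br$.

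The plant is $\dot x=Ax-B\theta^{\mathsf T}x+Bu$, with control $u=\hat\theta^{\mathsf T}x+r$. With $e=x-x_m$ and $\varepsilon=C^{\mathsf T}e$, the reference model and the update law are
$$\dot x_m=Ax_m+Br+\ell B\varepsilon,\qquad \dot{\hat\theta}=-\Gamma x\varepsilon ,$$
where $\ell\ge0$ and $\Gamma=\Gamma^{\mathsf T}\succ0$ are constant. The case $\ell=0$ is the ORM. For $\ell>0$ this is the CRM of [10] with feedback along $B$. For $n=1$ it is the CRM of [1], up to the sign and scale of $\ell$. Writing $\phi=\hat\theta-\theta$, we have
$$\dot e=Ae-\ell B\varepsilon+B\phi^{\mathsf T}x,\qquad \dot\phi=-\Gamma x\varepsilon. \tag{1}$$
Throughout, the only initial error is in the parameter:
$$x(t_0)=x_m(t_0)=x_o(t_0),\qquad \phi(t_0)=\phi_0,\qquad t_0\ge0. \tag{2}$$

The usual Lyapunov function satisfies
$$V=e^{\mathsf T}Pe+\phi^{\mathsf T}\Gamma^{-1}\phi,\qquad \dot V=-e^{\mathsf T}Qe-2\ell\varepsilon^2 . \tag{3}$$
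Let $\gamma$ be the smallest eigenvalue of $\Gamma$, and normalize $V$ as $U=\gamma V$. Write $V_0$ and $U_0$ for the initial values. Then $U_0\le\|\phi_0\|^2$, with equality when $\Gamma\phi_0=\gamma\phi_0$.

**Definition 1 (Half-life).** $T(\rho;\Gamma,\ell)\in[0,\infty]$ is the infimum of the $T\ge 0$ such that $U(t_0+T)\le U_0/2$ for all $t_0\ge0$ and all $\|\phi_0\|\le\rho$.

**Definition 2.** The reference trajectory is

1. *nonvanishing* if $\inf_t\|x_o(t)\|>0$;
2. *separated* if $\inf_t\operatorname{dist}(x_o(t),\mathbb RB)>0$;
3. *persistently crossing* if there are a unit vector $w$ with $w^{\mathsf T}B=0$ and constants $T_0,\alpha>0$ such that $\sigma_o=w^{\mathsf T}x_o$ satisfies $\inf_t(|\sigma_o|+|\dot\sigma_o|)>0$ and
$$\sum_{s\in[t,t+T_0],\ \sigma_o(s)=0}x_o(s)x_o^{\mathsf T}(s)\succeq\alpha(I-ww^{\mathsf T})\qquad\text{for all }t\ge0. \tag{4}$$

For periodic $x_o$, the third condition says that $x_o$ meets some hyperplane containing $B$ only transversally, at points which span the hyperplane.

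We write $\tau=t-t_0$ and $L=1+\ell$. The positive constants $c$ and $K$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $A,B,Q,r,x_o$ and the data in Definition 2. **They never depend on $\Gamma,\ell,\rho,\phi_0$ or $t_0$.** Differential inequalities hold almost everywhere.

## 3. Limits on the Speed of Convergence

### 3.1. A second energy balance

Let $\Pi=I-BC^{\mathsf T}/\beta$, the $P$-orthogonal projection with kernel $\mathbb RB$, and put $\eta=\Pi e$. Then $e=\eta+B\varepsilon/\beta$ and $e^{\mathsf T}Pe=\eta^{\mathsf T}P\eta+\varepsilon^2/\beta$. The control does not enter the projected equations:
$$\tfrac{d}{dt}\Pi x=\Pi Ax,\qquad \dot\eta=\Pi Ae,\qquad \tfrac{d}{dt}\eta^{\mathsf T}P\eta=-\eta^{\mathsf T}Q\eta+O(\|\eta\||\varepsilon|). \tag{5}$$
Let $\dot m=Am+B\varepsilon$ with $m(t_0)=0$, so that $x=x_o+\ell m+e$. By (3), $\ell\int\varepsilon^2\le V_0/2$. Since $A$ is Hurwitz, the Cauchy–Schwarz inequality gives, as in [10],
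$$\|x-x_o\|\lesssim\sqrt{LV_0}. \tag{6}$$

Put $y=C^{\mathsf T}x$, $y_o=C^{\mathsf T}x_o$, and
$$F=\|e\|^2+\ell\|m\|^2,\qquad S=\tfrac\ell2\,m^{\mathsf T}Pm+c_0\,\eta^{\mathsf T}P\eta .$$
Because $y-y_o=\varepsilon+\ell C^{\mathsf T}m$, the first term of $S$ has derivative $(y-y_o)\varepsilon-\varepsilon^2-\frac\ell2m^{\mathsf T}Qm$. For a small constant $c_0>0$, it follows from (5) that
$$\dot S\le(y-y_o)\varepsilon-2cF. \tag{7}$$
The definitions also give
$$S\lesssim F,\qquad \|x-x_o\|^2\lesssim LF,\qquad \|\Pi(x-x_o)\|^2\lesssim LS,\qquad -\dot V\lesssim LF. \tag{8}$$

The gain matrix is eliminated by passing to $\xi=\Gamma^{-1}\phi$, which satisfies
$$\dot\xi=-x\varepsilon,\qquad \|\xi\|\le\mu\triangleq\sqrt{V_0/\gamma}=\sqrt{U_0}/\gamma. \tag{9}$$
We will cancel the supply term in (7) by adding $g^{\mathsf T}\xi$ to $S$ for a suitable multiplier $g$. The simplest choice, $g=C$, is suggested by the gain law $\dot k=y^2$ of high-gain adaptive stabilization [11].

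**Lemma 1.** *For any reference trajectory,* $\displaystyle\int_{t_0}^tF\lesssim\mu+\frac{1+\tau}{L}$.

*Proof.* By (7) and (9),
$$\tfrac{d}{dt}(S+C^{\mathsf T}\xi)\le-2cF-y_o\varepsilon .$$
If $\ell\le1$, use $|y_o\varepsilon|\le cF+O(1)$ and integrate.

If $\ell>1$, use $\beta\varepsilon=C^{\mathsf T}(\dot m-Am)$ to write $y_o\varepsilon=\frac{d}{dt}(y_oC^{\mathsf T}m/\beta)+O(\|m\|)$. The last term is at most $cF+O(1/\ell)$ in absolute value, so
$$\tfrac{d}{dt}\big(S+y_oC^{\mathsf T}m/\beta+C^{\mathsf T}\xi\big)\le-cF+O(1/\ell).$$
The quantity $S+y_oC^{\mathsf T}m/\beta$ vanishes at $t_0$ and is always at least $-K/\ell$. Integration completes the proof. ∎

### 3.2. Arbitrary gain matrices

The following theorem concerns every initial parameter error, so it is not confined to a special region of the parameter space.

**Theorem 2.** *Let $x_o$ be separated. There is a constant $K$ such that, for all $\Gamma\succ0$ and $\ell\ge0$, every solution with initial condition (2) satisfies, for all $t\ge t_0$,*

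1. $\sqrt{U(t)}\ge\sqrt{U_0}-K(1+\ell)(1+t-t_0)$;
2. $\max_{s\in[t,t+1]}\|\phi(s)\|\ge\sqrt{U_0}-K(1+\ell)(1+t-t_0)$.

*In particular, $1+T(\rho;\Gamma,\ell)\gtrsim\rho/(1+\ell)$.*

*Proof.* We first show that
$$\int_{t_0}^tF\lesssim\mu(1+\tau). \tag{10}$$
Let $c_1\le1$ be a constant to be chosen. If $L\mu\ge c_1$, then (10) follows from Lemma 1. Suppose that $L\mu<c_1$.

Let $\delta=\inf\|\Pi x_o\|>0$, and consider the maximal interval starting at $t_0$ on which $\|\Pi x\|\ge\delta/2$. On this interval define
$$g=C-y_o\,\frac{\Pi^{\mathsf T}\Pi x}{\|\Pi x\|^2}.$$
Then $g^{\mathsf T}x=y-y_o$ and $\|g\|\lesssim1$. The multiplier depends on the state only through $\Pi x$, so (5) and (8) give
$$\|\dot g\|\lesssim1+\|x\|\lesssim1+\sqrt{LF}.$$
For $G=S+g^{\mathsf T}\xi$, equations (7) and (9) yield
$$\dot G\le-2cF+\dot g^{\mathsf T}\xi\le-cF+O(\mu+L\mu^2)\le-cF+O(\mu). \tag{11}$$
We have $F\gtrsim S=G+O(\mu)$ and $G(t_0)=O(\mu)$. The comparison lemma applied to (11) gives $G\le K\mu$, and hence $S\lesssim\mu$. By (8),
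$$\|\Pi(x-x_o)\|^2\lesssim L\mu<c_1,$$
with an implied constant independent of $c_1$. Choose $c_1$ so that this forces $\|\Pi(x-x_o)\|\le\delta/4$. The interval is then all of $[t_0,\infty)$, and integrating (11) proves (10).

By (8), (9) and (10),
$$U_0-U(t)\lesssim\gamma L\mu(1+\tau)=L(1+\tau)\sqrt{U_0}.$$
Next, $\|\phi\|^2\ge\gamma\phi^{\mathsf T}\Gamma^{-1}\phi=U-\gamma e^{\mathsf T}Pe$. Using (10) once more,
$$\int_t^{t+1}\|\phi\|^2\ge U(t+1)-\gamma\int_t^{t+1}e^{\mathsf T}Pe\ge U_0-KL(1+\tau)\sqrt{U_0}.$$
Both assertions follow, because $z^2\ge a^2-ab$ implies $z\ge a-b$ for nonnegative $z,a,b$. For the half-life, take $\Gamma\phi_0=\gamma\phi_0$ and $\|\phi_0\|=\rho$. ∎

**Remark 1.** If $x$ is replaced by $x_o$ in (1), the system becomes linear and its half-life does not depend on $\rho$. By (6), $x\to x_o$ uniformly as $\gamma\to\infty$, so at high gain the regressor inherits any PE property of $x_o$. Theorem 2 holds nevertheless. The difference $x-x_o$ is small, but it is multiplied by $\Gamma$ in the update law.

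Without separation, the ORM still obeys a power law.

**Theorem 3.** *If $x_o$ is nonvanishing, then $1+T(\rho;\Gamma,0)\gtrsim\rho^{2/5}$ for all $\Gamma\succ0$.*

*Proof.* We may assume that $\rho$ is large and that $T=T(\rho;\Gamma,0)$ is finite. We take $\Gamma\phi_0=\gamma\phi_0$ throughout. For $\|\phi_0\|=\rho$, Lemma 1 and (8) give $\rho^2/\gamma\lesssim\rho/\gamma+1+T$. This proves the claim if $\gamma\le\rho^{8/5}$.

If $\gamma>\rho^{8/5}$, take instead $\|\phi_0\|=\rho_1\triangleq c_2\rho^{4/5}$, with $c_2$ a small constant. Then $V_0\le c_2^2$, so $x$ is uniformly close to $x_o$, and $\mu=V_0/\rho_1$. Put $v=\Pi x$. We claim that for $0<\kappa\le1$,
$$\int_{t_0}^t\frac{ds}{\|v\|^2+\kappa^2}\lesssim\frac{1+\tau}{\kappa}. \tag{12}$$
By (5), $\dot v=\Pi Av+y\,\Pi AB/\beta$, and $\Pi AB\ne0$ by controllability. If $\|v\|$ is below a small fixed threshold at some time, then $|y|\gtrsim1$ at that time, since $\|x\|\gtrsim 1$. The functions $v$ and $y_o$ are Lipschitz and $y-y_o$ is small. Hence, on a neighborhood of fixed length, $(\Pi AB)^{\mathsf T}v$ is monotone with speed $\gtrsim1$. Divide $[t_0,t]$ into short intervals of fixed length. Each contributes $O(1)$ to (12) if $\|v\|$ stays above the threshold, and $O(1/\kappa)$ otherwise. This proves (12).

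Now use the regularized multiplier
$$g=\frac{\|v\|^2C-y_o\Pi^{\mathsf T}v}{\|v\|^2+\kappa^2},\qquad g^{\mathsf T}x=\varepsilon-\frac{\kappa^2\varepsilon}{\|v\|^2+\kappa^2}.$$
It satisfies $\|g\|\lesssim1/\kappa$ and $\|\dot g\|\lesssim(\|v\|^2+\kappa^2)^{-1}$. Integrating $g^{\mathsf T}x\varepsilon=-g^{\mathsf T}\dot\xi$ by parts, and using (12) and $\varepsilon^2\lesssim V_0$, we obtain
$$\int_{t_0}^t\varepsilon^2\lesssim(1+\tau)\Big(\frac\mu\kappa+\kappa V_0\Big).$$
For $\ell=0$, (7) and (8) give $V_0-V(t)\lesssim\int_{t_0}^t\varepsilon^2$. Taking $\kappa=\rho_1^{-1/2}$ and $\tau=T$ yields $1+T\gtrsim\rho_1^{1/2}\gtrsim\rho^{2/5}$. ∎

### 3.3. Scalar gains

Theorem 2 leaves room for fast convergence when $\ell$ is large. Raising a scalar gain together with $\ell$, as discussed in [1, 10], does not achieve it. The first half of the next proof is a version of the high-gain slowdown of [8, 9]. The second half uses the mechanism of [1], in which a strongly stabilizing parameter error suppresses the regressor.

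**Theorem 4.** *If $x_o$ is nonvanishing and $r$ is Lipschitz, then $1+T(\rho;\gamma I,\ell)\gtrsim\rho$ for all $\gamma>0$ and $\ell\ge0$.*

*Proof.* We may assume that $\rho$ is large and that $T=T(\rho;\gamma I,\ell)$ is finite. We show that $1+T\gtrsim\gamma/L$ always, and that $T\ge\rho$ when $\gamma/L\le c_3\rho$ for a small constant $c_3$.

*Large gain.* Divide a solution by $\|\phi_0\|$ and let $\phi_0\to0$ along a ray. By (6), the limit solves (1) with $x$ replaced by $x_o$. Hence $U$ halves by time $t_0+T$ for this linear system too. Define
$$\dot\psi=-\lambda x_o,\qquad \lambda=\dot x_o^{\mathsf T}\psi/\|x_o\|^2,$$
where $\psi(t_0)$ is a unit vector orthogonal to $x_o(t_0)$. Then $\psi^{\mathsf T}x_o\equiv0$ and $\|\psi\|\equiv1$, and $\lambda$ is bounded and Lipschitz. For the linear system with $\phi_0=\psi(t_0)$,
$$\tfrac{d}{dt}\psi^{\mathsf T}\phi=-\lambda x_o^{\mathsf T}\phi=-\lambda\big[(\dot\varepsilon-C^{\mathsf T}Ae)/\beta+\ell\varepsilon\big].$$
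Integrate by parts and use (3) with $V_0=1/\gamma$:
$$|1-\psi^{\mathsf T}\phi(t)|\lesssim\sup|\varepsilon|+\int_{t_0}^t(\|e\|+\ell|\varepsilon|)\lesssim\sqrt{(1+\tau)L/\gamma}.$$
At $\tau=T$ we have $\|\phi\|^2\le1/2$, so $1+T\gtrsim\gamma/L$.

*Small gain.* Let $\gamma/L\le c_3\rho$ and $\phi_0=-\rho C/\|C\|$. Work on the maximal initial subinterval of $[t_0,t_0+\rho]$ on which $\|\phi-\phi_0\|\le c_4\rho$, where $c_4<1/4$ is a small constant. Put $v=\Pi x$ and $\|v\|_P=(v^{\mathsf T}Pv)^{1/2}$. Then
$$\tfrac{d}{dt}\|v\|_P\le-c\|v\|+K|y|,\qquad \tfrac{d}{dt}|y|\le-c\rho|y|+K(1+c_4\rho)(\|v\|+|y|)+K .$$
Choose first $K_1$ large, and then $c_4$ and $1/\rho$ small. The function $\|v\|_P+K_1|y|/\rho$ then has derivative at most $-c(\|v\|+|y|)+O(1/\rho)$. This bounds $v$, and the second inequality then bounds $y$. The result is
$$\|x\|\lesssim\omega(t)\triangleq\exp(-c\tau)+1/\rho,\qquad \int_{t_0}^{t_0+\rho}\omega\lesssim1.$$

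Let $\chi=\phi^{\mathsf T}x$. We have $\dot\chi=-\gamma\|x\|^2\varepsilon+\phi^{\mathsf T}Ax+\phi^{\mathsf T}B(\chi+r)$ and $\phi^{\mathsf T}B\le-c\rho$. Together with (1), this gives
$$\tfrac{d}{dt}|\chi|\le-c\rho|\chi|+O(\rho+\gamma|\varepsilon|),$$
$$\tfrac{d}{dt}\|e\|_P\le-c\|e\|+O(|\chi|),\qquad \tfrac{d}{dt}|\varepsilon|\le-\ell\beta|\varepsilon|+O(\|e\|+|\chi|).$$
Multiply these by the decreasing function $\omega$ and integrate, using $|\chi(t_0)|\lesssim\rho$ and $e(t_0)=0$:
$$\int\omega|\chi|\lesssim1+\frac\gamma\rho\int\omega|\varepsilon|,\qquad L\int\omega|\varepsilon|\lesssim\int\omega|\chi|.$$
For small $c_3$ it follows that $\int\omega|\varepsilon|\lesssim1/L$. Therefore
$$\|\phi-\phi_0\|\le\gamma\int\|x\||\varepsilon|\lesssim\gamma/L\le c_3\rho.$$
After decreasing $c_3$, we get $\|\phi-\phi_0\|\le c_4\rho/2$, so the interval is all of $[t_0,t_0+\rho]$. On it $U\ge\|\phi\|^2>\rho^2/2$, and hence $T\ge\rho$. ∎

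## 4. Attaining the Limit

At high gain, $\phi$ tends to follow the moving hyperplane $\phi^{\mathsf T}x=0$ with almost no dissipation. We choose $\Gamma$ so that, in the metric $\Gamma^{-1}$, this hyperplane turns too quickly to be followed whenever $w^{\mathsf T}x$ changes sign. Near such a time the dynamics reduce to
$$X_1'=-asX_2,\qquad X_2'=asX_1-bX_3,\qquad X_3'=bX_2, \tag{13}$$
where the prime denotes $d/ds$. This is the Landau–Zener problem in the form of a precessing vector [12, 13]. Its flow preserves $\|X\|$. We need the fact that no solution lies close to the third axis at both ends.

**Lemma 5.** *Let $(|a|,b)$ range over a compact subset of $(0,\infty)^2$. There are $M_0$ and $K$ such that, for every $M\ge M_0$, all solutions of (13) satisfy*
$$\|X\|^2\le K\sum_{s=\pm M}\big(X_1^2(s)+X_2^2(s)\big).$$

*Proof.* Let $\|X\|=1$. Integrating $X_3'=-bX_1'/(as)$ by parts shows that the limits $X_3(\pm\infty)$ exist and that $X_3(\pm M)=X_3(\pm\infty)+O(1/M)$. Since the flow is orthogonal, $X_3(\pm\infty)=n_\pm^{\mathsf T}X(0)$ for unit vectors $n_\pm$ that do not depend on the solution. The Landau–Zener formula (see the Appendix), applied to the solution with $X(0)=n_-$, gives
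$$n_+^{\mathsf T}n_-=2\exp\Big(-\frac{\pi b^2}{2|a|}\Big)-1.$$
Thus $|n_+^{\mathsf T}n_-|\le1-c$, and every unit solution satisfies
$$X_3^2(-\infty)+X_3^2(+\infty)\le1+|n_+^{\mathsf T}n_-|\le2-c.$$
The sum in the statement is therefore at least $c-O(1/M)$. ∎

**Theorem 6.** *Let $x_o$ be persistently crossing with normal vector $w$. There are constants $K,c>0$ with the following property. For $\rho>0$ and $\ell\ge0$, let*
$$\Gamma=\gamma(I-ww^{\mathsf T})+\gamma^2ww^{\mathsf T},\qquad \gamma\ge K(1+\ell+\rho)^4.$$
*Then every solution with initial condition (2) and $\|\phi_0\|\le\rho$ satisfies*
$$U(t)\le2U_0\exp\Big(-c\,\frac{1+\ell}{1+\ell+\rho}\,(t-t_0)\Big).$$

*Proof.* Put $N=L+\rho$ and $h=\gamma^{-1/2}$. We will fix a small constant $\vartheta$ and then take $K$ so large that $hN^2$ is as small as required in terms of $\vartheta$. The implied constants below do not depend on $\vartheta$.

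*Step 1: rescaling.* Let $J=I-ww^{\mathsf T}$ and
$$\sigma=w^{\mathsf T}x,\qquad E=e/h,\qquad Y=\varepsilon/h,\qquad p=hw^{\mathsf T}\phi,\qquad q=J\phi .$$
Equation (1) gives
$$\dot Y=\beta\Big(\frac{\sigma p}{h^2}+\frac{q^{\mathsf T}x}{h}\Big)+O(L\|E\|),\qquad \dot p=-\frac{\sigma Y}{h^2},\qquad \dot q=-\frac{Jx\,Y}{h}. \tag{14}$$
Moreover,
$$U=H+W+\|q\|^2,\qquad H=\gamma\eta^{\mathsf T}P\eta,\qquad W=Y^2/\beta+p^2 .$$
By (6), $\|x-x_o\|\lesssim hN^2$. Split the state as
$$x=\bar x+hBY/\beta,\qquad \bar x=x_m+\eta .$$
Since $\dot{\bar x}=Ax_m+Br+\ell B\varepsilon+\Pi Ae$ and $\ell|\varepsilon|\lesssim hN^2$, both $\bar x$ and $\dot{\bar x}$ are $O(1)$.

Fix $\bar t\ge t_0+1$, and let $\mathcal I=[\bar t,\bar t+T_0+4]$ and $Z=\sqrt{U(\bar t)}\le N$. We will prove that
$$U(\bar t+T_0+4)\le(1-\vartheta^2L/N)\,U(\bar t). \tag{15}$$
The theorem follows by iteration, since $U$ is nonincreasing. Suppose that (15) fails. Then $Z>0$, and (3) gives
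$$\int_{\mathcal I}\|E\|^2\lesssim\vartheta^2Z^2,\qquad \int_{\mathcal I}Y^2\lesssim\frac{\vartheta^2Z^2}{N}\le\vartheta^2Z. \tag{16}$$
By (5), $\dot H=O(\|E\|^2)$. Hence $W+\|q\|^2=U-H$ varies by $O(\vartheta^2Z^2)$ on $\mathcal I$.

*Step 2: the crossings.* Because $w^{\mathsf T}B=0$, we have $\dot\sigma=w^{\mathsf T}Ax$ and $\dot\sigma_o=w^{\mathsf T}Ax_o$. So $\dot\sigma_o$ is Lipschitz, and $\sigma$ is within $O(hN^2)$ of $\sigma_o$ in the $C^1$ norm. Consequently there is a constant $d\in(0,1/8)$ with the following property. Whenever $t\in\mathcal I$ and $|\sigma(t)|$ is below a fixed threshold, $\dot\sigma$ has constant sign and $|\dot\sigma|\gtrsim1$ on $[t-4d,t+4d]$.

Let $t_1<\dots<t_k$ be the zeros of $\sigma$ in $[\bar t+1,\bar t+T_0+3]$. Each is more than $4d$ away from every other zero of $\sigma$, so $k\lesssim1$. Every zero of $\sigma_o$ in $[\bar t+2,\bar t+T_0+2]$ lies within $O(hN^2)$ of some $t_j$. In particular $k\ge1$, by (4). On $\mathcal I'=[t_1-2d,t_k+2d]$ we have
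$$|\sigma(t)|\gtrsim\min\{d,\ \min_j|t-t_j|\}.$$

Put $M=\vartheta^{-2}$ and assume $Mh\le d$. Call the intervals $[t_j-Mh,t_j+Mh]$ *inner*, and the remaining pieces of $\mathcal I'$ *outer*.

*Step 3: outer intervals.* Since $JB=B$, equation (14) gives
$$\dot q=h\,\frac{J\bar x}{\sigma}\,\dot p-\frac{B}{\beta}\,Y^2. \tag{17}$$
On an outer interval, $\sup|\sigma|^{-1}+\int\sigma^{-2}\lesssim1/(Mh)$. After an integration by parts, the integral of the first term of (17) over any subinterval is therefore $O(Z/M)$. By (16), that of the second term is $O(\vartheta^2Z)$. So on each outer interval $q$ varies by $O(\vartheta^2Z)$, and by Step 1, $W$ varies by $O(\vartheta^2Z^2)$.

Each outer interval contains a subinterval of length $d$ on which $|\sigma|\gtrsim1$. There (14) gives
$$\frac{d}{dt}\frac{h^2Yp}{\sigma}=\beta p^2-Y^2+O(hZ^2).$$
Integrating, and using (16) and $h\le\vartheta^2$, we get $\int(W+H)\lesssim\vartheta^2Z^2$ on that subinterval. Therefore
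$$\begin{aligned}&W+H\lesssim\vartheta^2Z^2&&\text{at some point of each outer interval,}\\ &W\lesssim\vartheta^2Z^2&&\text{throughout each outer interval.}\end{aligned} \tag{18}$$

*Step 4: inner intervals.* Put $t=t_j+hs$ with $|s|\le M$. Let $v=x(t_j)$ and $\kappa=\dot\sigma(t_j)=w^{\mathsf T}Av$. Then $Jv=v$ and $1\lesssim|\kappa|\lesssim\|v\|\lesssim1$. The splitting in Step 1 and the identity $\dot\sigma=w^{\mathsf T}Ax$ give
$$\|x-v\|\lesssim h(M+N),\qquad |\sigma/h-\kappa s|\lesssim hM(M+N).$$
Up to a forcing term of size $O(hM(M+N)Z)$, equation (14) therefore reads
$$Y'=\beta(\kappa sp+v^{\mathsf T}q),\qquad p'=-\kappa sY,\qquad q'=-vY. \tag{19}$$
The flow of (19) preserves $W+\|q\|^2$. By variation of constants, the true solution differs by $O(hM^2(M+N)Z)$ from the solution of (19) with the same value at $s=-M$. For $hN^2$ small enough, this difference is at most $\vartheta Z$.

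In (19) the component of $q$ orthogonal to $v$ is constant. The vector
$$X=\big(p,\ Y/\sqrt\beta,\ -v^{\mathsf T}q/\|v\|\big)$$
solves (13) with $a=\kappa\sqrt\beta$ and $b=\|v\|\sqrt\beta$. By (18), $X_1^2+X_2^2\lesssim\vartheta^2Z^2$ at $s=\pm M$. For $\vartheta$ small enough that $M\ge M_0$, Lemma 5 gives $\|X\|\lesssim\vartheta Z$. So the true $q$ varies by $O(\vartheta Z)$ on the inner interval, and $|x(t_j)^{\mathsf T}q|\lesssim\vartheta Z$ there.

*Step 5: conclusion.* There are $O(1)$ intervals, so $q=q_*+O(\vartheta Z)$ on $\mathcal I'$, where $q_*=q(t_1)$ is orthogonal to $w$. Also $|x(t_j)^{\mathsf T}q_*|\lesssim\vartheta Z$ for every $j$. By Step 2 and $hN^2\le\vartheta$, the same bound holds for $|x_o(s)^{\mathsf T}q_*|$ at each of the $O(1)$ zeros $s$ of $\sigma_o$ in $[\bar t+2,\bar t+T_0+2]$. Now (4) gives $\|q_*\|\lesssim\vartheta Z$.

Together with (18), this shows that $U\lesssim\vartheta^2Z^2$ at some point of $\mathcal I$. But the failure of (15) implies $U\ge(1-\vartheta^2)Z^2$ throughout $\mathcal I$. For small $\vartheta$ this is a contradiction. ∎

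**Remark 2.** The term $-BY^2/\beta$ in (17) would be absent for an exogenous regressor, and it does not vanish as $h\to0$. It allows oscillations of the tracking error to return their energy to the parameter error before it is dissipated. Controlling this term is the only reason for the factor $L/N$ in (15), and Theorem 2 shows that the factor cannot be improved for separated trajectories.

Theorems 2 and 6 together determine the order of the optimally tuned half-life.

**Corollary 7.** *If $x_o$ is separated and persistently crossing, then, uniformly in $\rho>0$ and $\ell\ge0$,*
$$1+\inf_{\Gamma\succ0}T(\rho;\Gamma,\ell)\ \asymp\ 1+\frac{\rho}{1+\ell}.$$

The gap between ORM and CRM also appears in the Euclidean norm. Under the assumptions of Corollary 7, consider for large $\rho$ the worst-case time after which $\|\phi\|\le1$ holds permanently. For the ORM, Theorem 2(2) shows that this time is at least $c\rho$ for every $\Gamma$. For the CRM, take $\ell=\rho$ and the smallest $\gamma$ allowed in Theorem 6. Then $\|\phi\|^2\le\gamma U$ gives
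$$\|\phi(t)\|\lesssim\rho^2\|\phi_0\|\exp(-c\tau),$$
so the time is $O(\log\rho)$. This bound allows a large overshoot, and the gain is very large. The construction establishes sharpness and is not proposed as a practical tuning.

## 5. Examples

**The scalar plant.** Let $n=1$, $B>0$, $\ell=0$, and let $x_o$ be a positive constant, as in [1]. If $\gamma\ge K(1+\rho^2)$, then $x_o/2\le x\le3x_o/2$ by (3). Moreover,
$$\frac{d}{dt}\Big(V-c\,\frac{e\phi}{\gamma}\Big)=-Qe^2-cBx\frac{\phi^2}{\gamma}+cCxe^2-cA\frac{e\phi}{\gamma}.$$
For a small constant $c$, the function in parentheses is comparable to $V$, and the right-hand side is at most $-c'V$, with $c'>0$ independent of $\gamma$. The half-life is therefore bounded independently of $\rho$. By Theorems 3 and 4, this success of a large scalar gain does not extend to $n\ge2$.

In the next two examples $A$ is in companion form, with characteristic polynomial $(s+1)^n$, and $B=(0,\dots,0,1)^{\mathsf T}$.

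**A second-order plant.** For $r=2\cos t$, take $x_o=(\sin t,\cos t)^{\mathsf T}$. This trajectory is nonvanishing, and it is persistently crossing with $w=(1,0)^{\mathsf T}$. Every ORM has $1+T\gtrsim\rho^{2/5}$, and every CRM with a scalar gain has $1+T\gtrsim\rho$. The CRM with $\ell=\rho$ and $\Gamma=\operatorname{diag}(\gamma^2,\gamma)$, with $\gamma$ as in Theorem 6, has $T\lesssim1$.

**A third-order plant.** For $r=\frac12-2\cos t-2\sin t$, take $x_o=(\frac12+\cos t,\,-\sin t,\,-\cos t)^{\mathsf T}$. Its first two entries never vanish together, so it is separated. It crosses the plane $x_1=0$ transversally at the independent points $(0,\pm\frac{\sqrt3}2,\frac12)^{\mathsf T}$. Corollary 7 applies.

The last example is typical in the following sense.

**Theorem 8.** *Let $n\ge3$ and fix a period. In the space of continuous zero-mean references with that period, with the supremum norm, there is an open dense set for which the periodic trajectory $x_o$ is separated and persistently crossing.*

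*Proof.* We may take the period to be $2\pi$. Both properties are invariant under linear changes of coordinates, so we may use companion form, in which $x_o=(\zeta,\dot\zeta,\dots,\zeta^{(n-1)})^{\mathsf T}$. Since $A$ is Hurwitz, $r\mapsto\zeta$ is an isomorphism onto the space of zero-mean periodic $C^n$ functions. Separation is an open condition. So is persistent crossing, because simple zeros depend continuously on $\zeta$. It remains to prove that each condition is dense.

Add $a\cos t+b\sin t$ to $\zeta$. For each $t$, exactly one pair $(a,b)$ makes the sum and its derivative vanish at $t$. These pairs form a $C^1$ curve, which has measure zero in the plane. After an arbitrarily small perturbation, $(\zeta,\dot\zeta)$ therefore never vanishes. As $n\ge3$, this gives separation.

Next let $k=\lfloor(n-2)/2\rfloor$, and let $w\in\mathbb R^n$ be the normalized coefficient vector of $\prod_{j=1}^k(s^2+j^2)$. This polynomial has degree at most $n-2$, so $w^{\mathsf T}B=0$. The function $\sigma_o$ has no harmonics of order $0,\dots,k$. By the argument just given, adding a small harmonic of order $k+1$ to $\zeta$ makes all zeros of $\sigma_o$ simple. By the Sturm–Hurwitz theorem, there are at least $2k+2\ge n-1$ zeros per period.

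Select $n-1$ of them. Choose a smooth zero-mean periodic function $\psi$ such that the vectors $(\psi,\dots,\psi^{(n-1)})^{\mathsf T}$ at these times form a basis of $w^\perp$. For $\zeta+\lambda\psi$, the selected times remain zeros of $\sigma_o$. The determinant of the corresponding states in that basis is a monic polynomial in $\lambda$. For all small $\lambda\ne0$, the crossing points therefore span $w^\perp$, and all crossings remain transversal. ∎

## 6. Conclusions

For plants of order at least two, and reference trajectories separated from the input line, no constant adaptation gain makes the error decrease at a mean speed greater than a fixed multiple of $1+\ell$. For persistently crossing trajectories and the initialization (2), this speed is attained. When both conditions hold, keeping the half-life bounded as $\rho$ grows requires reference model feedback of order $\rho$, and feedback of that order suffices. For Lipschitz references it also requires a non-scalar gain.

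We have not determined the optimal order for trajectories that meet the input line, such as the second-order example. There the ORM exponent lies between $2/5$ and $1$. Time-varying gains, update laws with memory, and reference model feedback in directions other than $B$ are not covered by our results.

## Appendix. Two Classical Results

**Landau–Zener formula [12, 13].** Let $a\ne0$ and $b$ be real, and let
$$i\psi'=\frac12\begin{bmatrix}as&b\\ b&-as\end{bmatrix}\psi,\qquad |\psi_1|^2+|\psi_2|^2=1.$$
If $|\psi_1|^2\to1$ as $s\to-\infty$, then $|\psi_1|^2\to\exp(-\pi b^2/(2|a|))$ as $s\to+\infty$.

Under the substitution $X_1+iX_2=2\overline{\psi_1}\psi_2$, $X_3=|\psi_1|^2-|\psi_2|^2$, these solutions give exactly the unit solutions of (13). Hence a unit solution of (13) with $X_3(-\infty)=1$ has $X_3(+\infty)=2\exp(-\pi b^2/(2|a|))-1$.

**Sturm–Hurwitz theorem [14].** A nonzero continuous real $2\pi$-periodic function whose Fourier coefficients of orders $0,\pm1,\dots,\pm k$ vanish changes sign at least $2k+2$ times per period.
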